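# Correlation Clustering Without Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Bansal, Blum and Chawla gave a constant factor approximation for minimizing disagreements when every pair of $n$ items is labeled $+$ or $-$. If labels may be missing or weighted, the best known factor is $O(\log n)$, and the Unique Games Conjecture rules out a constant. We show that completeness can be replaced by a much weaker hypothesis, which does not involve the signs.

We define a parameter $\kappa\le n$ of the absolute edge weights and give a deterministic polynomial-time $O(\log\kappa)$-approximation. For instances with $\kappa\le k$, we give a deterministic approximation with factor $2-\Omega(1/(k^3\log^2k))$, in polynomial time for each fixed $k$.

Complete graphs have $\kappa=2$, and an unweighted graph with independence number $\alpha$ has $\kappa\le2\alpha$. Hence a factor below 2 is achievable on every graph class closed under deleting vertices and adding edges, other than the class of all graphs. On almost all graphs, with arbitrary signs, we obtain $O(\log\log n)$ in polynomial time and a factor below 2 in quasi-polynomial time. We do not improve the best constant for complete unweighted graphs.

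## 1 Introduction

Imagine clustering documents with the help of a classifier that compares them in pairs. On some pairs it is confident, on some it hesitates, and on others it gives no answer. We record its opinion as a weight $w_{uv}$: positive for "similar", negative for "different", and zero for "no opinion". We want a partition that minimizes the weight of the *disagreements*, namely positive pairs that are separated and negative pairs that are kept together.

Bansal, Blum and Chawla [4] introduced this problem. Their main theorem is a constant factor approximation when every weight is $+1$ or $-1$. They asked what can be done when pairs are missing, or when a mistake on $uv$ costs $|w_{uv}|$.

The two extremes have been studied closely. For complete unweighted graphs, a sequence of papers including [8, 1, 10, 12, 11, 6, 16] lowered the constant, and the best factor in the literature is $4/3-10^{-63}$, due to Azizeddin and Kipouridis [3]. For general graphs the problem is equivalent to minimum multicut and has an $O(\log n)$-approximation [8, 13]. No constant is possible there under the Unique Games Conjecture [9].

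Between the extremes, constants are known for particular patterns of weights. Complete multipartite graphs have a 3-approximation [10]. Complete graphs with $\gamma\le|w_{uv}|\le1$ have a $(3+2\ln(1/\gamma))$-approximation [19], and the separation oracle of [16] for the cluster LP extends to bounded weights. If $|w|$ is a pseudometric there is a constant factor approximation [7], and Fan, Lee and Lee [14] carry the cluster LP and its factor 2 rounding over to that case. None of these results covers, for instance, an arbitrary triangle-free set of missing pairs.

In this paper we strengthen the theorem of [4] by weakening its hypothesis. We define the *fragmentation* $\kappa$ of an instance, which depends only on $|w|$. Roughly, it counts the nearly disconnected pieces that can be exposed by reweighting the vertices. For arbitrary signs and weights we give two deterministic algorithms.

* The first is an $O(\log\kappa)$-approximation in polynomial time (Theorem 4).
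* The second, given an integer $k\ge\max(\kappa,2)$, has factor $2-\Omega(1/(k^3\log^2k))$. Its running time is $n^{\mathrm{poly}(k)}$ times a polynomial in the input length (Theorem 11).

We always have $\kappa\le n$, so the first result contains the $O(\log n)$ bound. Complete graphs, complete multipartite graphs and pseudometrics have $\kappa\le2$.

The main new applications concern missing pairs. Suppose that $|w|\le1$ and that every $\alpha+1$ vertices contain a pair with $|w_{uv}|\ge\gamma$. Then $\kappa\le4\alpha/\gamma$ (Theorem 12). For unweighted graphs, the $n$ in $O(\log n)$ can therefore be replaced by the independence number, and bounded independence number gives a factor below 2. If each pair is labeled independently with constant probability and an adversary then chooses the signs, with high probability we obtain $O(\log\log n)$ in polynomial time and a factor below 2 in quasi-polynomial time (Theorem 15).

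The improvement is in the range of instances. On complete unweighted graphs the constant of [3] remains better than ours.

**Relation to dense approximation schemes:** Our parameter is the squared Frobenius norm of the normalized weight matrix, maximized over reweightings of the vertices. A similar norm, the core-strength, was used in [15] to unify dense and metric maximization problems. Threshold rank plays a related role in [5, 18]. Our task is to make the errors of such methods proportional to the optimal number of disagreements, with no bound on the number of clusters.

We follow the plan of Cao et al. [6], which builds on [11]: restrict the possible clusters, solve a Sherali–Adams relaxation for single clusters, and round it by conditioning. Spectral preclustering appears in [14], and localization of a cluster in [16]. We also use region growing [17] and subspace enumeration [2]. The new steps are a decomposition lemma, a localization that needs only a bound on $\kappa$, and a scaling argument for heavy negative pairs.

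## 2 Notation and Definitions

Let $V$ be a set of $n$ vertices with symmetric rational weights $w_{uv}$, where $w_{uu}=0$ and not all weights vanish. Put $w^+=\max(w,0)$, $w^-=\max(-w,0)$ and $a=|w|$.

For a symmetric matrix $b$, write $b(X,Y)=\sum_{u\in X,v\in Y}b_{uv}$ and $b[X]=b(X,X)/2$. For a vector $d$, write $d(X)=\sum_{u\in X}d_u$. The weight of the mistakes of a clustering $\mathcal C$ is
$$\mathrm{cost}(\mathcal C)=w^+[V]-\sum_{C\in\mathcal C}w[C].$$
We fix an optimal clustering OPT and denote its cost by $\mathrm{opt}$.

**Definition 1** For $\pi\in\mathbb R_{\ge0}^V$, let $g_u=\sum_v\pi_va_{uv}$ and
$$F(\pi)=\sum_{u,v}\frac{\pi_u\pi_va_{uv}^2}{g_ug_v},$$
where the sum is over ordered pairs with $\pi_u\pi_va_{uv}>0$. The *fragmentation* is $\kappa=\sup_\pi F(\pi)$.

If $b_{uv}=\pi_u\pi_va_{uv}$, then $F(\pi)=\sum b_{uv}^2/(b(u,V)\,b(v,V))$. This gives $\kappa\le n$, and taking $\pi$ supported on one edge gives $\kappa\ge2$. Deleting vertices cannot increase $\kappa$. From now on $k$ is an integer with $k\ge\kappa$. The analysis uses this assumption only through the next lemma.

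**Lemma 1** *Let $\pi\ge0$ vanish outside $X$, let $b_{uv}=\pi_u\pi_va_{uv}$, and let $q_u\ge b(u,X)$ for $u\in X$.*

*(i) For every real matrix $h$,*
$$\sum_{u,v\in X}b_{uv}|h_{uv}|\le\Big(k\sum_{u,v\in X}q_uq_vh_{uv}^2\Big)^{1/2}.$$

*(ii) If $K_1,\dots,K_N\subseteq X$ are disjoint and $b(K_i,K_i)\ge q(K_i)/T>0$ for all $i$, then $N\le kT^2$.*

*Proof:* We have $\sum b_{uv}^2/(q_uq_v)\le k$, so (i) is the Cauchy–Schwarz inequality. For (ii), let $h=1/q(K_i)$ on $K_i\times K_i$ and $h=0$ elsewhere. Then (i) gives $N/T\le\sqrt{kN}$. ∎

For a pseudometric $x$ on $V$ with values in $[0,1]$, put
$$c_{uv}=w^+_{uv}x_{uv}+w^-_{uv}(1-x_{uv}),\qquad \mathrm{LP}(x)=c[V].$$
The minimum of $\mathrm{LP}(x)$ is at most $\mathrm{opt}$ and can be found by linear programming. Let $B(v,r)=\{u:x_{uv}\le r\}$.

## 3 An $O(\log\kappa)$ Approximation for Minimizing Disagreements

The idea is as follows. We call a vertex good if some small ball around it keeps a fair share of its weight inside. First, we show that a region of small diameter contains few well-separated good vertices (Lemma 2). Second, we show that it is cheap to make all other vertices singletons (Lemma 3). Region growing on the good vertices then loses only the logarithm of the local number of centers.

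Fix a pseudometric $x$, a number $\beta>0$, an integer $m\ge3$ and a number $T\ge2$, such that $\rho=m\beta\le1/24$. A pair is *near* if $x_{uv}\le1/2$ and *short* if $x_{uv}\le\beta$. Define
$$d_u=\sum_{v:\,uv\text{ near}}a_{uv},\qquad \sigma_u=\sum_{v:\,uv\text{ short}}a_{uv},\qquad \varphi_u=d_u-\sigma_u,\qquad \ell_u=\sum_{v:\,uv\text{ near}}a_{uv}x_{uv}.$$
Let $\Phi$ be the contribution to $\mathrm{LP}(x)$ of all pairs other than the short positive ones. A near pair of either sign has $a_{uv}x_{uv}\le c_{uv}$. Hence
$$\ell(V)\le2\,\mathrm{LP}(x),\qquad \varphi(V)\le2\Phi/\beta. \tag{1}$$

**Definition 2** A vertex $v$ is *good* if some ball $K=B(v,r)$ with $0\le r\le\rho$ satisfies $a(K,K)\ge d(K)/T>0$. Otherwise it is *bad*. Let $Z$ be the set of bad vertices.

**Lemma 2** *A set of good vertices whose pairwise distances lie in $(2\rho,\ 1/2-2\rho]$ has at most $kT^2$ elements.*

*Proof:* The balls witnessing goodness are disjoint, and their union $X$ has diameter at most $1/2$. Thus $d_u\ge a(u,X)$ for $u\in X$. Apply Lemma 1(ii) with $\pi=\mathbf 1_X$ and $q=d$. ∎

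**Lemma 3** *The bad vertices satisfy*
$$\sigma(Z)\le\Big(4+\frac{4k}{T-1}\Big)\varphi(V)+\frac{4k}{(T-1)T^{m-3}\beta}\,\ell(V).$$

*Proof:* Write $I(v)=\sigma(B(v,\beta))$. We first bound this quantity for a bad vertex $v$. Every ball $K$ around $v$ of radius at most $\rho$ has $a(K,K)\le d(K)/T$.

Let $B_j=B(v,j\beta)$. A short pair with an end in $B_j$ lies inside $B_{j+1}$. So for $j<m$,
$$\sigma(B_j)\le a(B_{j+1},B_{j+1})\le\frac{\sigma(B_{j+1})+\varphi(B_m)}{T}.$$
Applying this for $j=1,\dots,m-3$ gives $I(v)\le\varphi(B_m)/(T-1)+\sigma(B_{m-2})/T^{m-3}$.

Now let $K=B(v,r)$ with $(m-1)\beta\le r\le m\beta$. The near pairs leaving $K$ have weight
$$d(K)-a(K,K)\ge(T-1)\,a(K,K)\ge(T-1)\,\sigma(B_{m-2}).$$
A pair $uz$ leaves $K$ for a range of radii of length at most $x_{uz}$, and only if it has an end in $B_m$. Integrating over $r$ gives $\beta(T-1)\sigma(B_{m-2})\le\ell(B_m)$. Therefore
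$$I(v)\le\frac{\varphi(B(v,\rho))}{T-1}+\frac{\ell(B(v,\rho))}{(T-1)T^{m-3}\beta}. \tag{2}$$

Next we partition $Z$. Repeatedly pick a remaining bad vertex $v$ with the largest $I(v)$, and remove the set $Z_v$ of remaining bad vertices within distance $2\rho$ of it. The balls $B(v,\rho)$ around the picked vertices are disjoint.

Call $u$ *poor* if $\varphi_u\le\sigma_u$, so that $d_u\le2\sigma_u$. Let $W_v$ be the total $a$-weight of the ordered short pairs $(u,z)$ with $u\in Z_v$ and both ends poor. These pairs lie in $X=B(v,3\rho)$, which has diameter at most $1/2$. Apply Lemma 1(i) with $\pi=\mathbf 1_X$, $q=d$ and $h$ the indicator of these pairs:
$$W_v^2\le4k\sum_{u\in Z_v}\sigma_uI(u)\le4k\,\sigma(Z_v)\,I(v).$$
Hence $W_v\le\sigma(Z_v)/2+2kI(v)$.

The ordered short pairs with an end that is not poor weigh at most $2\varphi(V)$ in total. Summing over the picked vertices,
$$\sigma(Z)\le\frac{\sigma(Z)}2+2k\sum_{v\text{ picked}}I(v)+2\varphi(V).$$
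The lemma follows from (2) and the disjointness of the balls. ∎

For the rest of this section take $m=3$, $\beta=1/72$, $\rho=1/24$, $T=k+1$ and $N=kT^2$. Let $E_0$ be the set of short positive pairs with both ends good.

**Algorithm Prune&Grow:**

1. Compute a pseudometric $x$ minimizing $\mathrm{LP}(x)$. Make every bad vertex a singleton.
2. Choose a maximal set of good vertices with pairwise distances greater than $2\rho$, and call them centers. For a center $p$, let $\lambda_p$ be the sum of $c_{uv}$ over the pairs of $E_0$ inside $B(p,5\rho)$.
3. Let $W=V\setminus Z$. For each center $p$ in turn:

   (a) For $r\in[2\rho,4\rho]$, consider the pairs of $E_0$ inside $W$. Let $\mathrm{cut}(r)$ be the weight of those with exactly one end in $B(p,r)$. Let $\mathrm{vol}(r)$ be $\lambda_p/N$ plus the sum of $c_{uv}$ over those with at least one end there.

   (b) Choose $r$ minimizing $\mathrm{cut}(r)/\mathrm{vol}(r)$, or any $r$ if $\lambda_p=0$. Output $W\cap B(p,r)$ if it is nonempty, and remove it from $W$.

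**Theorem 4** *For arbitrary weights there is a deterministic polynomial-time algorithm that finds a clustering of cost at most $O(\log\kappa)\cdot\min_x\mathrm{LP}(x)\le O(\log\kappa)\cdot\mathrm{opt}$.*

*Proof:* Run Prune&Grow for $k=2,\dots,n$ and keep the best output. We analyze the run with $k=\lceil\kappa\rceil$. Every good vertex is within $2\rho$ of a center, so all vertices are clustered. Each cluster has diameter at most $1/3$.

A positive pair that is not short has weight at most $c_{uv}/\beta$. So does a negative pair inside a cluster. These mistakes cost at most $\Phi/\beta\le72\,\mathrm{LP}(x)$.

By Lemma 3 and (1), short pairs with a bad end cost at most $\sigma(Z)\le24\,\mathrm{LP}(x)/\beta=1728\,\mathrm{LP}(x)$.

For $E_0$ we use the argument of [17]. If $\lambda_p=0$, then step 3(b) cuts no pair of $E_0$. Otherwise let $f(r)=\lambda_p/N+\int_{2\rho}^r\mathrm{cut}(s)\,ds$. Then $f(r)\le\mathrm{vol}(r)$ and $f(4\rho)\le(N+1)f(2\rho)$. Integrating $f'/f$ over $[2\rho,4\rho]$ shows that some $r$ has
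$$\mathrm{cut}(r)\le12\ln(N+1)\,\mathrm{vol}(r).$$

Since $10\rho=1/2-2\rho$, Lemma 2 shows that each vertex is within $5\rho$ of at most $N$ centers. Thus $\sum_p\lambda_p/N\le\mathrm{LP}(x)$. The remaining terms of the chosen volumes count each pair at most once. So the mistakes in $E_0$ cost at most $24\ln(N+1)\,\mathrm{LP}(x)$.

The total is at most $(1800+24\ln(N+1))\,\mathrm{LP}(x)$, where $N=k(k+1)^2$. ∎

## 4 A factor below two

A *fractional cover* gives weights $z_Y\ge0$ to nonempty sets $Y\subseteq V$, with $\sum_{Y\ni u}z_Y=1$ for every $u$. These are the solutions of the cluster LP of [6]. Let $x_{uv}$ be the weight of the sets containing $u$ but not $v$. Then $x$ is a pseudometric, and
$$\mathrm{LP}(x)=w^+[V]-\sum_Yz_Y\,w[Y].$$

We first locate each optimal cluster up to a small error. We then use this information to compute a fractional cover of value at most $(1+\varepsilon)\,\mathrm{opt}$. Finally we round the cover in two ways.

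### 4.1 Locating the optimal clusters

Scale the weights to integers, which does not change $\kappa$. A vertex with no positive pair can be made a singleton at no cost, so assume there is none.

Let $A$ be the clustering from Theorem 4, and let $A(u)$ be the cluster of $u$. Define
$$t_u=w^+(u,V)+w^-(u,A(u))>0.$$
The algorithm knows $t$. Clearly $a(u,A(u))\le t_u$. If $u\in C\in\mathrm{OPT}$, then $w(u,C)\ge0$, since otherwise $u$ would do better alone. Hence
$$a(u,C)\le2t_u\qquad(u\in C\in\mathrm{OPT}). \tag{3}$$

For the analysis, let $e_u$ be the weight of the pairs at $u$ that are mistakes of OPT or of $A$. Then $e(V)\le\Lambda\,\mathrm{opt}$ for an explicit $\Lambda=O(\log k)$.

**Lemma 5** *We can list $n^{O(k^2)}$ sets, in time polynomial in this bound and the input length, so that every $C\in\mathrm{OPT}$ has a listed set $\hat C$ with $t(C\triangle\hat C)\le8e(C)$.*

*Proof:* Fix $D\in A$. For $f\in\mathbb R^D$ put
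$$\|f\|^2=\sum_{u\in D}t_uf_u^2,\qquad \mathcal E(f)=\|f\|^2-\sum_{u,v\in D}a_{uv}f_uf_v.$$
The form $\mathcal E$ is positive semidefinite because $t_u\ge a(u,D)$. The matrix $(a_{uv}/\sqrt{t_ut_v})_{u,v\in D}$ has squared Frobenius norm at most $k$, so at most $4k$ of its eigenvalues exceed $1/2$. Thus $2\mathcal E(f)-\|f\|^2$ has at most $4k$ negative squares.

By symmetric Gaussian elimination we find a rational subspace $\mathcal H$, of codimension at most $4k$, on which $\|h\|^2\le2\mathcal E(h)$. Let $\mathcal Y$ be its orthogonal complement with respect to $\mathcal E$. Since $\mathcal E$ is positive definite on $\mathcal H$, we have $\mathbb R^D=\mathcal H\oplus\mathcal Y$ and $\dim\mathcal Y\le4k$.

Call $\{u\in D:y_u>1/2\}$, for $y\in\mathcal Y$, a *piece* of $D$. Pieces are determined by the faces of an arrangement of at most $n$ hyperplanes in dimension at most $4k$. There are $n^{O(k)}$ of them, and they can be enumerated by linear programming. We list all unions of at most $16k$ pieces of clusters of $A$.

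Let $C\in\mathrm{OPT}$ and $f=\mathbf 1_{C\cap D}$. Then
$$\mathcal E(f)=\sum_{u\in C\cap D}\big(w^+(u,V\setminus(C\cap D))+w^-(u,D\setminus C)\big)\le e(C\cap D).$$
Write $f=h+y$ with $h\in\mathcal H$ and $y\in\mathcal Y$. Then $\|h\|^2\le2\mathcal E(h)\le2\mathcal E(f)$. The piece defined by $y$ differs from $C\cap D$ only where $|h_u|\ge1/2$. The difference therefore has $t$-weight at most $8e(C\cap D)$.

We use this piece only if $t(C\cap D)>2e(C\cap D)$, since otherwise the empty set is accurate enough. For every $D$ that we use,
$$a(C\cap D,C\cap D)=t(C\cap D)-\mathcal E(f)>t(C\cap D)/2.$$
By (3), Lemma 1(ii) applies with $\pi=\mathbf 1_C$, $q=2t$ and $T=4$. So we use at most $16k$ pieces, and their union is the required $\hat C$. ∎

The set $\hat C$ does not tell us where the rest of $C$ lies. The next lemma confines almost all of it to a set of small $t$-weight.

**Definition 3** A *frame of size $S$* is a triple $(\hat C,U,S)$ with $\hat C\subseteq U\subseteq V$ and $t(U\setminus\hat C)\le S$. A set $X\subseteq U$ *fits* the frame if $t(\hat C\setminus X)\le S$ and $w^-[X]\le S$.

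**Lemma 6** *Let $0<\theta\le1$. In time $n^{O(k^2+1/\theta)}$ times a polynomial in the input length, we can list frames with the following property. There is a clustering $\mathrm{OPT}'$ of cost at most $\mathrm{opt}+64\sqrt{k\theta}\,e(V)$, each of whose clusters fits a listed frame. The sizes of these frames, summed over the clusters, total at most $48e(V)/\theta^2$.*

*Proof:* List $(\hat C,\hat C,0)$ for every set $\hat C$ from Lemma 5, and $(\{v\},\{v\},0)$ for every vertex $v$.

Next take any such $\hat C$, any power of two $R$ with $1\le R\le16a(V,V)$, and any set $P$ of at most $1/\theta$ vertices. Put
$$\Gamma(u)=\{v:w^+_{uv}\ge\theta t_ut_v/R\},\qquad U=\hat C\cup\{v:w^+(v,\hat C)\ge\theta t_v\}\cup\bigcup_{u\in P}\Gamma(u).$$
List $(\hat C,U,3R/\theta^2)$ if it is a frame.

Fix $C\in\mathrm{OPT}$ and its set $\hat C$. If $e(C)=0$, then $C=\hat C$ and $C$ fits a frame of size zero. Otherwise take $R$ with $8e(C)\le R\le16e(C)$, and let $L=C\setminus\hat C$. Then $t(L)\le R$.

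Start with $P=\emptyset$, and write $Q=L\setminus U$ for the currently uncovered part of $L$. While some $u\in L$ has $t(\Gamma(u)\cap Q)\ge\theta R$, add $u$ to $P$. This stops after at most $1/\theta$ additions.

We have $t(\Gamma(u))\le R/\theta$ for every $u$. Also $w^+(\hat C,V\setminus\hat C)\le e(C)+t(C\triangle\hat C)\le2R$. Therefore
$$t(U\setminus\hat C)\le2R/\theta+R/\theta^2\le3R/\theta^2.$$
So this frame is listed. The set $C\cap U$ fits it, because $t(\hat C\setminus C)\le R$ and $w^-[C]\le e(C)\le R$.

Form $\mathrm{OPT}'$ by making the vertices of $Q=C\setminus U$ singletons, for each $C$. This adds at most $w^+(Q,C)$ to the cost. We split that weight into three parts.

* Pairs between $Q$ and $\hat C$ weigh at most $\theta\,t(Q)\le\theta R$.
* Pairs $(u,v)\in L\times Q$ with $v\notin\Gamma(u)$ weigh at most $\theta\,t(L)t(Q)/R\le\theta R$.
* For the other pairs of $L\times Q$, the stopping rule gives $\sum t_ut_v\le\theta R^2$. By Lemma 1(i) with $\pi=\mathbf 1_C$ and $q=2t$, they weigh at most $2\sqrt{k\theta}\,R$.

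The sum is at most $4\sqrt{k\theta}\,R\le64\sqrt{k\theta}\,e(C)$. The frame has size at most $48e(C)/\theta^2$. Summing over $C$ proves the lemma. ∎

### 4.2 Solving the cluster LP

A *local system of order $j$* on $U$ is a consistent family of distributions, one for each set of at most $j$ of the Boolean variables $X_u$, $u\in U$. This is the Sherali–Adams relaxation of a random subset $X\subseteq U$. We write $\tilde{\mathbb E}$ for its expectations. Conditioning on the value of one variable gives a local system of order $j-1$.

The next lemma turns a local system into a true distribution. Its first step is the conditioning argument of [5, 21]. That step is not enough here, because the negative pairs inside $U$ may be arbitrarily heavy compared with $S$.

**Lemma 7** *For $0<\eta\le1$ there is an integer $r=O(k/\eta^8)$ such that the following holds. Let $(\hat C,U,S)$ be a frame, and suppose a local system of order $r+2$ on $U$ satisfies*
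$$\tilde{\mathbb E}\,t(\hat C\setminus X)\le S,\qquad \tilde{\mathbb E}\,w^-[X]\le S. \tag{4}$$
*Then we can compute a mixture of at most $2^r$ product distributions on sets $Y\subseteq U$ such that*
$$\Pr[u\in Y]\le\tilde{\mathbb E}X_u\quad(u\in U),\qquad \mathbb E\,w[Y]\ge\tilde{\mathbb E}\,w[X]-\eta S.$$
*The time is polynomial in $2^r$ and the size of the data.*

*Proof:* Let $\tau=\eta/9$ and $M=\lceil36/(\eta\tau^2)\rceil$. Let $r$ be the least integer for which $\zeta=(M+1)\sqrt{k/r}$ is at most $\eta/3$.

*Conditioning.* For a local system define
$$\Psi=\sum_ut_u\mathrm{Var}(X_u),\qquad G=\sum_{u,v}t_ut_v\mathrm{Cov}(X_u,X_v)^2.$$
Initially $\Psi\le t(U\setminus\hat C)+\tilde{\mathbb E}\,t(\hat C\setminus X)\le2S$.

Conditioning on a nonconstant $X_v$ lowers $\Psi$ in expectation by $\sum_ut_u\mathrm{Cov}(X_u,X_v)^2/\mathrm{Var}(X_v)$. Averaging over $v$ with weights $t_v\mathrm{Var}(X_v)/\Psi$ shows that the best $v$ lowers it by at least $G/\Psi$. If $\Psi=0$, then $G=0$; we read this ratio as zero and condition on any variable.

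Build a decision tree of depth $r$ by always conditioning on the best variable. At some depth below $r$ we have $\mathbb E[G/\Psi]\le2S/r$, where the expectation is over the nodes at that depth. Also $\mathbb E\Psi\le2S$. By Cauchy–Schwarz, $\mathbb E\sqrt G\le2S/\sqrt r$. Hence
$$\mathbb E\big[(M+1)\sqrt{kG}\,\big]\le2\zeta S. \tag{5}$$

We give one product distribution for each node at this depth and mix them with the node probabilities. Fix a node. Until the last paragraph, $\tilde{\mathbb E}$ and $G$ refer to its conditioned system. Put $p_u=\tilde{\mathbb E}X_u$.

*Removing unlikely vertices.* Let $H=\{u\in U:p_u\ge\tau\}$. Since $\tau\le1/2$,
$$\sum_{u\in U\setminus H}t_up_u\le\tau\big(t(U\setminus\hat C)+2\,\tilde{\mathbb E}\,t(\hat C\setminus X)\big). \tag{6}$$

*Removing heavy negative pairs.* For $J\subseteq H$ define $f(J)=w^-[J]+M\,t(H\setminus J)$. To bound the minimum of $f$, let $\pi\in(0,1]^H$ maximize
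$$M\sum_{u\in H}t_u\ln\pi_u-\frac12\sum_{u,v\in H}\pi_u\pi_vw^-_{uv}.$$
A maximizer exists, since the function tends to $-\infty$ when a coordinate tends to zero. Put $b^-_{uv}=\pi_u\pi_vw^-_{uv}$. The first-order conditions give $b^-(u,H)\le Mt_u$, with equality whenever $\pi_u<1$. Taking $J=\{u:\pi_u=1\}$ shows that $\min f\le b^-(H,H)$.

The matrix $(\pi_u\pi_va_{uv})_{u,v\in H}$ has row sums at most $(M+1)t_u$. So Lemma 1(i) gives
$$\begin{aligned}\tau^2\min f&\le\sum_{u,v\in H}b^-_{uv}p_up_v\\&\le2\,\tilde{\mathbb E}\,w^-[X]+\sum_{u,v\in H}b^-_{uv}\,|\mathrm{Cov}(X_u,X_v)|\\&\le2\,\tilde{\mathbb E}\,w^-[X]+(M+1)\sqrt{kG}.\end{aligned} \tag{7}$$

The algorithm does not need $\pi$. It minimizes $\sum_{\{u,v\}\subseteq H}w^-_{uv}\xi_{uv}+M\sum_{u\in H}t_uh_u$ subject to $h,\xi\ge0$ and $h_u+h_v+\xi_{uv}\ge1$, and takes $J=\{u:h_u<1/3\}$. This gives $f(J)\le3\min f$. While some $u\in J$ has $w^-(u,J)>Mt_u$, it removes $u$, which lowers $f$. In the end,
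$$t(H\setminus J)\le\frac3M\min f,\qquad a(u,J)\le(M+1)t_u\quad(u\in J). \tag{8}$$

*The distribution.* Put each $u\in J$ into $Y$ independently with probability $p_u$. The pairs containing a vertex $u\notin J$ contribute at most $t_up_u$ to $\tilde{\mathbb E}\,w[X]$. For the pairs inside $J$, use (8) and Lemma 1(i) with the indicator of $J$. We get
$$\tilde{\mathbb E}\,w[X]-\mathbb E\,w[Y]\le\sum_{u\in U\setminus H}t_up_u+t(H\setminus J)+\tfrac12(M+1)\sqrt{kG}.$$

Now average over the nodes. By (4) and (6), the first term averages at most $3\tau S=\eta S/3$. By (4), (5), (7) and (8), the second averages at most $3(2S+2\zeta S)/(M\tau^2)\le\eta S/3$. By (5), the third averages at most $\zeta S\le\eta S/3$. The bound on the marginals holds at each node, and hence for the mixture. ∎

**Theorem 8** *Given $k\ge\kappa$ and $0<\varepsilon\le1$, we can deterministically compute a fractional cover with $\mathrm{LP}(x)\le(1+\varepsilon)\,\mathrm{opt}$. It is given as an explicit nonnegative combination of product distributions. The time is $n^{\mathrm{poly}(k/\varepsilon)}$ times a polynomial in the input length.*

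*Proof:* Choose $\theta$ and $\eta$, both inverse polynomial in $k/\varepsilon$, so that $64\sqrt{k\theta}\,\Lambda\le\varepsilon/2$ and $48\eta\Lambda/\theta^2\le\varepsilon/2$.

For each frame $i$ from Lemma 6, of size $S_i$, introduce a mass $z_i\ge0$ and a local system of order $r+2$ satisfying (4). Variables outside the frame's set $U$ are zero. Require $\sum_iz_i\,\tilde{\mathbb E}_iX_u=1$ for every $u$, and minimize
$$w^+[V]-\sum_iz_i\big(\tilde{\mathbb E}_i\,w[X]-\eta S_i\big).$$
This is a linear program whose variables are the local probabilities multiplied by $z_i$.

Each cluster of $\mathrm{OPT}'$ contributes one unit of mass to its frame. This gives a feasible solution of value at most $(1+\varepsilon)\,\mathrm{opt}$.

Solve the program and apply Lemma 7 to each frame of positive mass. Weight the resulting distributions by $z_i$. Every vertex is now covered with weight at most one, and we make up the difference with singletons. By Lemma 7, the value of this cover is at most the value of the program. ∎

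### 4.3 Rounding

We return to the notation of Section 3, with $x$ the pseudometric of the cover and with new parameters:
$$T=2,\qquad m=\lceil3\log_2k\rceil+20,\qquad \rho=\frac1{60k},\qquad \beta=\frac\rho m.$$

The first rounding is the cluster-based rounding of [11, 6], which derives from [20]. It does well when $\Phi$ is large.

**Lemma 9** *From the cover of Theorem 8 we can deterministically find a clustering of cost at most $2\,\mathrm{LP}(x)-\beta\Phi$, in time polynomial in the description of the cover and the instance.*

*Proof:* Give each pair the budget
$$w^+_{uv}\frac{2x_{uv}}{1+x_{uv}}+w^-_{uv}\frac{1-x_{uv}}{1+x_{uv}}.$$
This is at most $2c_{uv}$, and at most $(2-\beta)c_{uv}$ unless the pair is short and positive. So the budgets total at most $2\,\mathrm{LP}(x)-\beta\Phi$.

Let $W$ be the set of unclustered vertices. Making $Y\cap W$ a cluster decides the pairs inside $W$ that meet $Y$. Let $\mathrm{gain}(Y)$ be their total budget minus the weight of the mistakes made on them.

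The sets that meet, split and contain a pair $uv$ have total weight $1+x_{uv}$, $2x_{uv}$ and $1-x_{uv}$ respectively. Hence $\sum_Yz_Y\,\mathrm{gain}(Y)=0$. Sets disjoint from $W$ contribute nothing to this sum.

Order $W$, and split each product distribution according to the first vertex of $W$ that it includes. The parts are again product distributions, and some part of positive weight has nonnegative expected gain. The gain is a multilinear quadratic in the indicator vector of $Y$. So conditional expectations find a set $Y$ that meets $W$ and has $\mathrm{gain}(Y)\ge0$. Output $Y\cap W$ and repeat. ∎

The second rounding does well when $\Phi$ is small.

**Lemma 10** *Make the bad vertices singletons. Cluster the good vertices into the connected components of the graph of short pairs between good vertices. This costs at most $\mathrm{LP}(x)+13k\Phi/\beta$.*

*Proof:* We first show that each component has diameter less than $12k\rho=1/5$. Otherwise there is a path of short pairs through good vertices, from some $u$ to a vertex at distance at least $12k\rho$ from $u$.

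For $j=0,\dots,4k$, let $v_j$ be the first vertex on this path with $x_{uv_j}\ge3j\rho$. Then $x_{uv_j}<3j\rho+\beta$. The pairwise distances of the $v_j$ exceed $2\rho$ and are at most $24k\rho+2\beta\le1/2-2\rho$. There are $4k+1$ such vertices, which contradicts Lemma 2.

As in Theorem 4, the negative mistakes and the positive mistakes that are not short cost at most $\Phi/\beta$. Every other mistake is a short pair with a bad end. By Lemma 3 and (1), these cost at most
$$\sigma(Z)\le(8k+8)\frac\Phi\beta+\frac{3840\,k^2m}{2^m}\,\mathrm{LP}(x).$$
The last coefficient is at most one, because $2^m\ge2^{20}k^3$ and $m\le273k$. Finally, $8k+9\le13k$ since $k\ge2$. ∎

Taking the better of the two roundings gives our main theorem.

**Theorem 11** *Let $k\ge2$ be an integer. On instances with arbitrary signs and weights and $\kappa\le k$, there is a deterministic $(2-\delta_k)$-approximation for minimizing disagreements, where*
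$$\delta_k=\frac{\beta^2}{52k}=\Omega\Big(\frac1{k^3\log^2k}\Big).$$
*Its running time is $n^{\mathrm{poly}(k)}$ times a polynomial in the input length.*

*Proof:* Apply Theorem 8 with $\varepsilon=\delta_k/2$. If $\Phi\le\beta\,\mathrm{LP}(x)/(26k)$, Lemma 10 gives cost at most $\frac32\mathrm{LP}(x)$. Otherwise Lemma 9 gives cost at most $(2-2\delta_k)\,\mathrm{LP}(x)$. In both cases the cost is at most $(2-2\delta_k)(1+\delta_k/2)\,\mathrm{opt}\le(2-\delta_k)\,\mathrm{opt}$. ∎

## 5 Missing edges and weights in $[-1,1]$

We now bound $\kappa$ for concrete families. Theorems 4 and 11 apply to each of them, with any signs.

**Theorem 12** *(i) Let $0<\gamma\le1$. Suppose that $a\le1$ and that every set of $\alpha+1$ vertices contains a pair with $a_{uv}\ge\gamma$. Then $\kappa\le4\alpha/\gamma$.*

*(ii) If $a$ is a pseudometric, then $\kappa\le2$. This includes unweighted complete and complete multipartite graphs.*

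*Proof:* (i) Consider a term of $F(\pi)$ with $g_v\ge g_u$. We have both $g_v\ge a_{uv}\pi_u$ and $g_v\ge a_{uv}g_u$, so $a_{uv}/g_v\le2/(\pi_u+g_u)$. These terms make up at least half of $F(\pi)$. Summing first over $v$ gives
$$F(\pi)\le4\sum_{u:\,\pi_u>0}\frac{\pi_u}{\pi_u+g_u}\le\frac4\gamma\sum_{u:\,\pi_u>0}\frac{\pi_u}{\pi(N[u])},$$
where $N[u]=\{u\}\cup\{v:a_{uv}\ge\gamma\}$.

We finish with the weighted form of the Caro–Wei argument. Give each vertex in the support of $\pi$ an independent exponential arrival time of rate $\pi_u$. The vertices $u$ that arrive first in $N[u]$ contain no pair of weight at least $\gamma$, so there are at most $\alpha$ of them. Their expected number is the last sum above.

(ii) Scale so that $\pi(V)=1$. Averaging $a_{uv}\le a_{uz}+a_{zv}$ over $z$ gives $a_{uv}\le g_u+g_v$. Hence $F(\pi)\le\sum\pi_u\pi_va_{uv}(1/g_u+1/g_v)\le2$. ∎

For unweighted graphs the parameter has an exact combinatorial meaning.

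**Definition 4** A *staircase* of length $j$ is a sequence of vertex-disjoint edges $u_1v_1,\dots,u_jv_j$ such that $\{v_1,\dots,v_j\}$ is independent and $v_i$ is not adjacent to $u_{i'}$ whenever $i'<i$.

**Theorem 13** *Let $a$ be the adjacency matrix of a graph with independence number $\alpha$, whose longest staircase has length $\nu$. Then $\kappa=2\nu\le2\alpha$.*

*Proof:* Take a longest staircase. Put $\pi_{v_i}=s^i$ and $\pi_{u_i}=s^{-i}$, and let $\pi$ vanish elsewhere. The staircase edges have scaled weight one, and all other scaled weights tend to zero as $s\to\infty$. So $F(\pi)\to2\nu$.

Conversely, fix $\pi$ and delete the vertices outside its support. Give the vertices independent exponential arrival times $\xi_u$ of rates $\pi_u$. Call an edge *mutual* if each end is the earliest neighbor of the other.

Given $\xi_u$ and $\xi_v$, an edge $uv$ is mutual with probability at least
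$$\exp\big(-(g_u-\pi_v)\xi_v-(g_v-\pi_u)\xi_u\big).$$
Here we used $\max(\xi_u,\xi_v)\le\xi_u+\xi_v$ for the common neighbors. Integrating, $uv$ is mutual with probability at least $\pi_u\pi_v/(g_ug_v)$. So the expected number of mutual edges is at least $F(\pi)/2$.

Mutual edges are vertex-disjoint. Write them as $u_iv_i$, with $v_i$ the earlier end, in increasing order of $\xi_{u_i}$. Every neighbor of $v_i$ other than $u_i$ arrives after $u_i$. Thus $v_i$ is adjacent to no $u_{i'}$ with $i'<i$, and to no $v_{i'}$ that arrives before $v_i$. The mutual edges therefore form a staircase, and $F(\pi)\le2\nu$. ∎

**Corollary 14** *Let $\mathcal G$ be a class of graphs closed under isomorphism, vertex deletion and edge addition. If $\mathcal G$ is not the class of all graphs, then minimizing disagreements on $\{+,-\}$-labeled graphs from $\mathcal G$ has a deterministic polynomial-time approximation with a constant factor below 2.*

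*Proof:* Suppose a graph on $j$ vertices is not in $\mathcal G$. Then neither is the edgeless graph on $j$ vertices, so every member of $\mathcal G$ has independence number below $j$. Apply Theorems 13 and 11 with $k=2j$. ∎

Under the Unique Games Conjecture the one exception is necessary, since the class of all graphs then has no constant factor approximation unless P = NP [9, 13].

## 6 Randomly missing edges

Suppose that the classifier answers reliably only on a random set of pairs. We assume nothing about the answers. They may be chosen after the set is known, and further answers of any strength may be added.

**Theorem 15** *Let $0<p,\gamma\le1$, and select each pair independently with probability $p$. With probability $1-o(1)$, the following holds simultaneously for all weights in $[-1,1]$ that have $|w_{uv}|\ge\gamma$ on the selected pairs.*

*(i) The algorithm of Theorem 4 has factor $O\big(\log\log n+\log\frac1{p\gamma}\big)$.*

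*(ii) Given $p$ and $\gamma$, a factor below 2 is achievable in time $n^{\mathrm{poly}(\log n/(p\gamma))}$ times a polynomial in the input length.*

*Proof:* Let $\alpha=\lceil3\ln n/p\rceil$. The probability that some $\alpha+1$ vertices contain no selected pair is at most
$$n^{\alpha+1}e^{-p\alpha(\alpha+1)/2}\le n^{-(\alpha+1)/2}=o(1).$$
Outside this event, Theorem 12(i) gives $\kappa\le4\alpha/\gamma$ for all the weights in question. Apply Theorems 4 and 11. ∎

Taking $p=1/2$ and $\gamma=1$ gives the statement about almost all graphs in the abstract.

## 7 Open Problems and Concluding Remarks

We have shown that the constant factor theorem of [4] needs only bounded fragmentation, and that the constant can then be taken below 2.

Some dependence on $\kappa$ is unavoidable. The metric relaxation has integrality gap $\Omega(\log n)$ on general graphs [8, 13]. Since $\kappa\le n$, Theorem 4 is tight relative to that relaxation. For the same reason, under the Unique Games Conjecture the running time in Theorem 11 cannot be polynomial in both $n$ and $k$ unless P = NP.

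Three questions remain.

* Can the running time in Theorem 11 be reduced to $f(k)\cdot\mathrm{poly}(n)$?
* Is there a single constant below 2 that works for every fixed $k$? We have no hardness result showing that the factor must tend to 2.
* Is there a constant factor approximation in polynomial time for almost all graphs?
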